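# Leak-Free Certification: Proof Size and Discovery Cost in Large Unlinked Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark may publish predictions, outcomes and outcome–context counts for $N$ rows while withholding which row has which context. A holder who knows these links can often certify a model choice with far fewer of them than an evaluator must query. However, the holder's selection can reveal more than the selected links do. We call a disclosure *leak-free* when it does not.

We prove that three worst-case costs agree up to $o(N)$ links and an $o(1)$ shift in tolerance:

- the expected size of a leak-free certificate;
- the expected cost of zero-error randomized discovery, when links can be looked up from the row side or the context side;
- an explicit max–min value over context forecasts.

The theorem allows any fixed numbers of outcomes and contexts, and any risks that are Lipschitz in $e^{o(N)}$ bounded row averages. This covers frozen rules and refits over subexponential classes. No distribution is assumed for the hidden alignment. Beating the common cost by a linear number of links, beyond the tolerance shift, forces linear leakage. Under the same conditions we obtain a first-order optimal policy that uses row queries alone. The equivalence can fail for exponentially large menus.

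## 1 Introduction

Suppose an institution knows which hospital produced each row of a benchmark, and an evaluator needs a checkable guarantee that one model is within $\epsilon$ of the best. The institution wants to expose as little as possible. Should it select the evidence itself, or let the evaluator ask?

DeployRank (Anonymous, 2026) formalizes this setting and separates the shortest holder-known proof from the cost of discovering one. On its Heart task, the holder needs 86 links and the precommitted query policy uses 278. That paper leaves two questions unresolved. Its exact planner can have exponentially many states and its practical policies have no guarantee, so how should links be acquired? It also makes no privacy claim, so does a shorter proof expose less?

The two questions have a common answer. DeployRank's optimal pairwise proof sorts the rows by a public score and discloses the first few that have context zero. Anyone who knows this rule learns that the skipped rows have context one. We show that, in large releases, *the holder's whole first-order advantage depends on inferences of this kind*. Once they are excluded, an evaluator who starts with no knowledge of the alignment, and may look links up from either side, does as well as the holder.

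The contributions below hold for fixed numbers of outcomes and contexts and subexponentially many statistics.

**Structure of leak-free disclosure.** Consider any independent-context model with overlap, conditioned on the quotas. Every mechanism that leaks $o(N)$ nats is statistically indistinguishable from a mixture of simple plans. Each plan samples by public row identity and then by context (Theorem 1).

**Equivalence of proof and discovery.** Leak-free proof size, two-sided discovery cost and a forecast value coincide to first order (Theorem 2). One batched policy meets this bound on every alignment, and its certificate is always exact.

**Optimal acquisition with row queries.** For DeployRank's own query model, we identify the randomized minimax cost to first order and attain it (Theorem 3). With $M$ candidates, it can be smaller than the optimal deterministic depth by a factor of order $M$ (Proposition 2).

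## 2 Related Work

**Certificates and acquisition.** The release model, exact verifier and transportation dual come from DeployRank. Gaps between hindsight certificates and online acquisition also appear in Kuboyama (2026) and Sui & Tang (2026). Existing guarantees give multiplicative approximations under a specified prior (Javdani et al., 2014) or under independent values (Deshpande et al., 2016; Ghuge et al., 2021; Megow & Schlöter, 2022). Our guarantee has leading constant one and is worst-case over the quota fiber. It pays an additive error and a tolerance shift.

**Ignorable selection.** Zero leakage is coarsening at random (Heitjan & Rubin, 1991), the condition under which naive conditioning is correct (Grünwald & Halpern, 2003). Sequential observation satisfies it, but some ignorable mechanisms are not sequential (Robins & Gill, 1997), and they can be very complex (Gill & Grünwald, 2008). Theorem 1 is an asymptotic converse at the level of row averages. Its product form is familiar from case–control sampling (Prentice & Pyke, 1979). Simulatable auditing (Kenthapadi et al., 2005) starts from the related observation that a refusal to answer can leak.

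**Subcube partitions.** Without quotas, leak-free mechanisms are the weighted subcube covers in the partition bound of Jain & Klauck (2010). For general functions, even integral partitions can be almost quadratically cheaper than randomized querying (Ambainis et al., 2016). Our equivalence therefore needs a restriction on the risks. The boundary example uses a function studied by Savický (2002) and Kothari et al. (2015).

**Proof techniques.** Correcting a forecast on failed tests is the method of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Zhang (2002) turns such correction sequences into covers. Conditioning on a cell of a cover to obtain approximate product structure follows the approach of Austin (2019). We apply it to the disclosed part of an alignment, where the quotas introduce a second, context-dependent factor.

## 3 What a Leak-Free Holder Can Disclose

### 3.1 Release and disclosure objects

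**Information contract.** There are $N$ rows, $K$ contexts, and $H$ nonempty outcome strata $I_y$ of sizes $n_y$. The public quota $n_{yk}$ counts the rows of $I_y$ with context $k$. An *alignment* is a 0/1 array $c(i,k)$ with one 1 in each row that meets the quotas. The set of alignments is the fiber $\Gamma$.

A *forecast* is a nonnegative array with the same row sums and quotas. Forecasts form the polytope $\mathcal P=\operatorname{conv}\Gamma$, which contains $\bar p(i,k)=n_{y_ik}/n_{y_i}$.

Products and inequalities of arrays are entrywise, and logarithms are natural. Write

$$|x|=\sum_{i,k}|x(i,k)|,\qquad \langle g,x\rangle=\frac1N\sum_{i,k}g(i,k)x(i,k),\qquad \|x\|_{\mathcal G}=\max_{g\in\mathcal G}|\langle g,x\rangle|.$$

**Risks.** A finite menu of candidates has public risks $R_a:\mathcal P\to[0,1]$. We assume there is a family $\mathcal G$ of $d$ arrays with entries in $[-1,1]$ such that

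$$|R_a(p)-R_a(p')|\le\|p-p'\|_{\mathcal G}\qquad\text{for all }a,p,p'.\tag{1}$$

For $M$ frozen rules, $R_a(p)=\langle\ell_a,p\rangle$ with losses in $[0,1]$, and $d=M$. The refitted empirical risk $\min_{f\in F_a}\langle\ell_f,p\rangle$ satisfies (1) with $d=\sum_a|F_a|$. This includes empirical Bayes risks with finite signal and action sets. Regret is $r_a=R_a-\min_jR_j$.

**Certificates.** A *transcript* is a 0/1 array $z$ with $z\le c$ for some $c\in\Gamma$. It discloses $|z|$ links and leaves $\Gamma(z)=\{c\in\Gamma:c\ge z\}$. It is an *$\epsilon$-certificate* if some candidate has $r_a\le\epsilon$ throughout $\Gamma(z)$. Quota-implied links are free.

**Four-row preview.** One stratum has two rows of context zero and two of context one. The link "row 3 has context zero" leaves three alignments. If the holder is known to disclose the first zero, only $(1,1,0,0)$ remains. If the holder discloses a uniformly random zero, this message has probability $1/2$ under all three alignments, so nothing further is learned.

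**Leakage.** A *mechanism* is a kernel $Q(z\mid c)$ supported on transcripts $z\le c$. Its cost is $\max_c\mathbb E[\,|z|\mid c\,]$. For a prior $\mu$ on $\Gamma$, define

$$\operatorname{leak}_\mu(Q)=\mathbb E\log\frac{\Pr(c\mid z)}{\mu(c\mid\Gamma(z))},\qquad \operatorname{leak}(Q)=\sup_\mu\operatorname{leak}_\mu(Q).$$

This is the mean Kullback–Leibler divergence between the true posterior and the posterior based on the links alone. The mechanism is *leak-free* if $\operatorname{leak}(Q)=0$. Equivalently, $Q(z\mid c)$ is constant over $c\in\Gamma(z)$.

**Queries.** A *row query* returns the context of a named row. A *context query* names a cell $(y,k)$ with positive residual quota and returns a uniformly random undisclosed row of that cell. It amounts to following a link from a shuffled file of context records back to its prediction row.

Every policy using these queries is leak-free. The probability of a run is a product of the policy's own choice probabilities and reciprocals of residual quotas, and the run determines all of them.

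Table 1: **Costs compared in this paper.** Each is an infimum of worst-case expected link counts over procedures that always return an $\epsilon$-certificate.

| Cost | Who selects | Restriction |
|---|---|---|
| $\Lambda_\infty(\epsilon)$ | holder | none; the worst-case shortest proof |
| $\Lambda_\lambda(\epsilon)$ | holder | leakage at most $\lambda$ |
| $D(\epsilon)$ | randomized evaluator | row and context queries |
| $D^{\rm row}(\epsilon)$ | randomized evaluator | row queries only |

The costs are nondecreasing down the table.

### 3.2 Every low-leakage disclosure factors

A *plan* is an array

$$s(i,k)=\alpha_i\,\beta_{y_ik},\qquad \alpha_i,\beta_{yk}\in[0,1],$$

read as the probability that row $i$ stays hidden when its context is $k$. Under a forecast $p$, its expected disclosure is $(1-s)p$. A *row plan* has $\beta\equiv1$.

Let $\pi_p$ draw the rows independently with marginals $p$, and let $\mu_p=\pi_p(\cdot\mid\Gamma)$.

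**Theorem 1 (Structure of low-leakage disclosure).** *There is an absolute constant $C_1$ with the following property. Let $0<\rho<1$, let $p\in\mathcal P$ satisfy the overlap condition $p\ge\rho\bar p$, and let $\mathcal F$ be a finite nonempty family of arrays with entries in $[-1,1]$. Suppose $\operatorname{leak}_{\mu_p}(Q)\le\lambda$ and*

$$N\ge C_1(HK)^3\rho^{-8}\bigl(\lambda+\log(2|\mathcal F|N)\bigr).$$

*Draw $c\sim\mu_p$ and $z\sim Q(\cdot\mid c)$. With probability at least $1-\rho$, there is a plan $s$ with*

$$\|z-(1-s)p\|_{\mathcal F}\le4\rho .$$

*If $Q$ is a row-query policy, $s$ can be taken to be a row plan.*

**Mechanism and scope.** Low leakage makes the hidden rows look like independent draws from $p$, reweighted by one factor per cell to meet the residual quotas. These factors become $\beta$. Averaging over a large class of statistically similar transcripts produces $\alpha$. No symmetry or efficiency is required of the mechanism, which may depend arbitrarily on the whole alignment. Appendix B gives the proof.

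## 4 Certifying a Choice without Knowing the Alignment

### 4.1 Leak-free proof size is discovery cost

For a nonnegative array $z$, let $\mathcal P(z)=\{p\in\mathcal P:p\ge z\}$. A plan is *$\epsilon$-valid at $p$* if some candidate has $r_a\le\epsilon$ throughout $\mathcal P((1-s)p)$. The plan $s=0$ is always valid. Define the *forecast value*

$$V_p(\epsilon)=\inf\{|(1-s)p|:s\text{ is }\epsilon\text{-valid at }p\},\qquad V(\epsilon)=\sup_{p\in\mathcal P}V_p(\epsilon).$$

This definition involves neither decision trees nor leakage.

**Theorem 2 (Equivalence of leak-free proof and discovery).** *There is an absolute constant $C_0$ with the following property. Assume (1), let $0<\delta<1$ and $\lambda\ge0$, and suppose*

$$N\ge C_0(HK)^4\delta^{-10}\bigl(\lambda+\log(2dN)\bigr).\tag{2}$$

*Then, for every $\epsilon\ge0$,*

$$V(\epsilon+\delta)\le\Lambda_\lambda(\epsilon)+\delta N,\qquad D(\epsilon+\delta)\le V(\epsilon)+\delta N.$$

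*In particular,*

$$D(\epsilon+2\delta)-2\delta N\;\le\;\Lambda_\lambda(\epsilon)\;\le\;D(\epsilon).$$

For fixed $H,K$ and $\lambda+\log d=o(N)$, condition (2) permits $\delta\to0$. The tolerance shift can also be integrated out.

**Corollary 1 (Cost curves and forced leakage).** *Assume (1). Under (2),*

$$0\le\int_0^1\bigl(D(\epsilon)-\Lambda_\lambda(\epsilon)\bigr)\,d\epsilon\le4\delta N.$$

*For any $N$ and $0<\delta<1$, a mechanism that always returns an $\epsilon$-certificate and has cost below $D(\epsilon+2\delta)-2\delta N$ leaks more than*

$$\frac{\delta^{10}N}{C_0(HK)^4}-\log(2dN)\quad\text{nats.}$$

Algorithm 1 attains the upper bound. It uses $\rho=\delta/60$, the public test family $\mathcal F$ of Lemma 2, and

$$T=2K/\rho^2,\qquad t=\lceil\rho^{-2}\log(4(T+1)|\mathcal F|/\rho)\rceil.$$

> **Algorithm 1: Forecast, test, certify.**
>
> 1. Start from $p=\bar p$.
> 2. Choose a plan $s$ that is $(\epsilon+\rho)$-valid at $p$ and has $|(1-s)p|\le V_p(\epsilon)+\rho N$.
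> 3. Query $t$ independent uniform rows and estimate $\langle f,(1-s)c\rangle$ for every $f\in\mathcal F$. If an estimate differs from $\langle f,(1-s)p\rangle$ by more than $2\rho$, add $\pm\rho f(1-s)/K$ to $p$, with the sign of the difference. Then project onto $\mathcal P$ and return to step 2.
> 4. Otherwise, query each undisclosed row independently with probability $1-\alpha_i$. Then make $\operatorname{Binomial}(r,1-\beta_{yk})$ context queries in each cell $(y,k)$, where $r$ is its residual quota.
> 5. Return the transcript if it is an $(\epsilon+\delta)$-certificate. If it is not, or if step 3 ever calls for more than $T$ corrections, query every remaining row.

**Mechanism and scope.** The evaluator does not need to learn the alignment, and its forecast may stay wrong on most rows. The forecast only has to predict what its own cheapest plan will reveal. Each failure to do so moves it closer to the truth, so failures are few. There are $O(K/\delta^2)$ batches of queries. Randomness affects cost only, since step 5 verifies the certificate exactly.

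The equivalence also holds on average under a specified model.

**Corollary 2 (A fixed context model).** *Assume (1) and (2), and let $p\ge(\delta/60)\bar p$. Every $\epsilon$-certifying mechanism with $\operatorname{leak}_{\mu_p}\le\lambda$ has $\mu_p$-average size at least $V_p(\epsilon+\delta)-\delta N$. Some policy always returns an $(\epsilon+\delta)$-certificate and has $\mu_p$-average cost at most $V_p(\epsilon)+\delta N$.*

### 4.2 When only rows can be queried

Define $V^{\rm row}$ like $V$, using only row plans. Let $\gamma$ be the smallest positive ratio $n_{yk}/n_y$.

**Theorem 3 (First-order optimal row acquisition).** *Assume (1), and (2) with $\lambda=0$. For every $\epsilon\ge0$,*

$$V^{\rm row}(\epsilon+\delta)\le D^{\rm row}(\epsilon)+\delta N,\qquad D^{\rm row}(\epsilon+\delta)\le V^{\rm row}(\epsilon)+\delta N.$$

*Algorithm 1 restricted to row plans attains the second bound. Moreover, $V(\epsilon)\le V^{\rm row}(\epsilon)\le V(\epsilon)/\gamma$.*

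**Proposition 1 (Computation for frozen rules).** *For $M$ frozen rules, either version of Algorithm 1 needs $(2/\delta)^{O(MHK)}$ test evaluations and linear or convex quadratic programs, each of size polynomial in $N,M,K$.*

The number of programs is independent of $N$, even when all rows have distinct losses. DeployRank's Bellman state bound is exponential in $N$ in that case. No efficiency claim is made for general risks.

### 4.3 Separations and boundaries

**Proposition 2 (Four examples).** *Each of the following occurs with frozen rules, binary context and one stratum.*

*(a) Short proofs must leak. For even $N$ and two rules, $\Lambda_\infty(\epsilon)\le\lceil(1/4-\epsilon/2)N\rceil$ while $V(\epsilon)\ge(1/2-\epsilon)N$, for all $0\le\epsilon<1/2$.*

*(b) Context queries matter. For any fixed rational $0<\gamma\le1/4$, two rules and arbitrarily large $N$, $\Lambda_0(0)\le\gamma N$ while $D^{\rm row}(\gamma/4)\ge3N/16$.*

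*(c) Randomization matters. For $M\ge4$ rules, $N$ divisible by $2M$ and $\epsilon=3/(4M)$, $D^{\rm row}(\epsilon)\le3N/M$. Every deterministic row policy needs at least $3N/16$ queries on some alignment.*

*(d) Exponential menus can break the equivalence. For $N$ divisible by 8 and $8^{N/8}$ rules, $\Lambda_0(0)\le3N/8$ while $D(\delta)\ge13N/32-4\delta N$ for all $\delta\ge0$.*

## 5 Discussion

**Link counts and exposure.** In Proposition 2(a), the shortest proof is at most about half the size of any leak-free proof. By Corollary 1, a holder who always sends it leaks $\Omega(N)$ nats at fixed $\epsilon<1/2$. When the aim is to keep the undisclosed links unexposed, $V$ is the relevant benchmark. A gap between an online policy and the shortest proof need not mean that the policy is poor.

**Limits of the guarantee.** The results are first-order. The exponents in (2) are not optimized, and the bound says nothing at the size of the Heart table. Leak-freeness does not protect the disclosed rows, or anything that follows from those rows, the quotas and the prior. Context queries assume uniform draws for their cost and leakage guarantees, though not for certificate validity.

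## 6 Conclusion

For large releases with boundedly many outcomes and contexts and subexponentially many bounded statistics, knowing the alignment saves a linear number of links only through leakage, up to a vanishing change in tolerance. Without leakage, the holder and the two-sided evaluator face the same optimization problem over forecasts, and a batched sampling policy attains its value.

## Guide to the Appendices

Appendix A supplies three lemmas. Appendix B proves the structure theorem, Appendix C the cost theorems, and Appendix D the examples. Besides Hoeffding's inequality, linear-programming duality and the minimax theorem, we use three published facts.

- **Permanents** (Egorychev, 1981; Falikman, 1981). A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$.
- **Scaling** (Sinkhorn, 1967). A positive matrix can be rescaled by positive row and column factors to have any positive row and column sums with equal totals.
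- **Types** (Cover & Thomas, 2006, Theorem 11.1.4). If nonnegative integers $n_1,\dots,n_K$ sum to $n$, then $n$ independent draws from $(n_k/n)_k$ have exactly these counts with probability at least $(n+1)^{-K}$.

## A Corrections, tests and quotas

Let $\mathcal X$ be the set of nonnegative arrays with row sums at most one. Throughout, $0<\rho<1$, $T=2K/\rho^2$ and $J=HK\log(N+1)$.

**Lemma 1 (Few corrections).** *Let $\mathcal Y\subseteq\mathcal X$ be closed and convex, and fix $x^\star\in\mathcal Y$. A correction of $x\in\mathcal Y$ takes an array $f$ with entries in $[-1,1]$ and $\langle f,x^\star-x\rangle\ge\rho$, and replaces $x$ by the Euclidean projection of $x+\rho f/K$ onto $\mathcal Y$. At most $T$ successive corrections are possible.*

*Consequently, for any finite family $\mathcal F$ of arrays with entries in $[-1,1]$, the set $\mathcal X$ splits into at most $(2|\mathcal F|+1)^T$ classes of $\|\cdot\|_{\mathcal F}$-diameter at most $2\rho$.*

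*Proof.* Initially $\|x^\star-x\|_2^2\le2N$. Projection does not increase the distance to $x^\star$. Each correction therefore lowers the squared distance by at least

$$2(\rho/K)N\rho-(\rho/K)^2NK=N\rho^2/K.$$

This gives the first claim.

For the second, start at $x=0$ and correct with members of $\pm\mathcal F$, chosen by a fixed rule, until $\|x^\star-x\|_{\mathcal F}<\rho$. Classify $x^\star$ by the sequence of signed tests used. This sequence has length at most $T$ and determines the final $x$. ∎

Call a nonnegative array $z$ *feasible* if $\mathcal P(z)\ne\varnothing$, and put $\overline W_a(z)=\max_{p\in\mathcal P(z)}r_a(p)$.

**Lemma 2 (Tests that control regret).** *Assume (1). There is a family $\mathcal F$ of arrays with entries in $[0,1]$, containing the all-ones array, with $\log|\mathcal F|=O(HK\rho^{-2}\log 2d)$, such that*

$$\overline W_a(z)\le\overline W_a(z')+8\|z-z'\|_{\mathcal F}+6\rho$$

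*for every candidate $a$ and all feasible $z,z'$.*

*Proof.* For $g$ with entries in $[-1,1]$, let $\sigma_z(g)=\max_{p\in\mathcal P(z)}\langle g,p\rangle$. For potentials $v=(v_{yk})$, define

$$u_i=\max_k\{g(i,k)-v_{y_ik}\},\qquad h_{g,v}(i,k)=u_i+v_{y_ik}-g(i,k).$$

Maximizing over $p-z\ge0$ is a transportation problem. Its row sums are $e_i=1-\sum_kz(i,k)\ge0$ and its column sums are $e_{yk}=n_{yk}-\sum_{i\in I_y}z(i,k)\ge0$. Duality gives $\sigma_z(g)=\min_v\Psi_z(g,v)$, where

$$\begin{aligned}\Psi_z(g,v)&=\langle g,z\rangle+\frac1N\Bigl(\sum_ie_iu_i+\sum_{y,k}e_{yk}v_{yk}\Bigr)\\&=\frac1N\Bigl(\sum_iu_i+\sum_{y,k}n_{yk}v_{yk}\Bigr)-\langle h_{g,v},z\rangle.\end{aligned}$$

We bound the potentials as in DeployRank's Theorem 7. Replacing $v_{yk}$ by $\max_{i\in I_y}\{g(i,k)-u_i\}$ increases neither $v$ nor the recomputed $u$. It leaves the potentials in each stratum within 2 of each other. A common shift within a stratum does not change $\Psi$, so we may take $v\in[0,2]^{HK}$. Then $0\le h_{g,v}\le4$.

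Rounding $v$ down to multiples of $\rho$ raises each $u_i$ by at most $\rho$. For the resulting grid $\mathcal V$,

$$\sigma_z(g)\le\min_{v\in\mathcal V}\Psi_z(g,v)\le\sigma_z(g)+\rho.\tag{3}$$

Next apply Maurey's sampling argument (Pisier, 1981). Let $\mathcal G'$ consist of the averages of $\lceil K/\rho^2\rceil$ members of $\pm\mathcal G$. Given $g\in\operatorname{conv}(\pm\mathcal G)$, average that many independent draws from its mixture. The result $g'\in\mathcal G'$ has $\mathbb E\|g-g'\|_2^2\le N\rho^2$. Since $\|p\|_2^2\le N$, some $g'\in\mathcal G'$ satisfies $|\langle g-g',p\rangle|\le\rho$ for all $p\in\mathcal P$.

Let $\mathcal F$ consist of the all-ones array and the arrays $h_{g',v}/4$ for $g'\in\mathcal G'$ and $v\in\mathcal V$. It has the stated size. By (3),

$$\sigma_z(g)-\sigma_{z'}(g)\le2\rho+\sigma_z(g')-\sigma_{z'}(g')\le3\rho+4\|z-z'\|_{\mathcal F}.$$

For $p\in\mathcal P(z)$, the minimax theorem now gives

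$$\min_{p'\in\mathcal P(z')}\|p-p'\|_{\mathcal G}=\max_{g\in\operatorname{conv}(\pm\mathcal G)}\{\langle g,p\rangle-\sigma_{z'}(g)\}\le3\rho+4\|z-z'\|_{\mathcal F}.$$

Regret is 2-Lipschitz by (1), which finishes the proof. ∎

**Lemma 3 (Meeting the quotas).** *Every $p\in\mathcal P$ has $\pi_p(\Gamma)\ge e^{-J}$. If (1) holds and $N\rho^2/2>J+\log2d$, every $\epsilon$-certificate $z$ has $\overline W_a(z)\le\epsilon+2\rho$ for some $a$.*

*Proof.* Consider one stratum with $n$ rows and quotas $n_k$. Replace column $k$ of $p$ by $n_k$ columns with entries $p(i,k)/n_k$, dropping columns with zero quota. The resulting matrix is doubly stochastic. Its permanent equals the probability of meeting the quotas times $\prod_kn_k!/n_k^{n_k}$. That probability is therefore at least

$$\frac{n!}{\prod_kn_k!}\prod_k(n_k/n)^{n_k}\ge(n+1)^{-K}.$$

Multiplying over strata proves the first claim.

Now let $z$ certify $a$, and take $p\in\mathcal P(z)$. Every draw from $\pi_p$ satisfies $c\ge z$. By Hoeffding's inequality, $\|c-p\|_{\mathcal G}>\rho$ has probability at most $2de^{-N\rho^2/2}<e^{-J}$. Hence some $c\in\Gamma(z)$ has $\|c-p\|_{\mathcal G}\le\rho$, and $r_a(p)\le r_a(c)+2\rho\le\epsilon+2\rho$. ∎

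## B Complete proof of the structure theorem

*Proof of Theorem 1.* Take $C_1$ large enough that $\rho\ge1/N$. The proof has four steps.

**Step 1: A product law for the hidden rows.** Fix a transcript $z$ with undisclosed rows $U_z$. In stratum $y$, restrict $p$ to the undisclosed rows and to the contexts with positive residual quota. This matrix is positive by overlap. Scaling gives factors $b^z_{yk}$ such that

$$q^z(i,k)=\frac{b^z_{y_ik}\,p(i,k)}{\sum_{k'}b^z_{y_ik'}\,p(i,k')}$$

sums over $U_z\cap I_y$ to the residual quotas. Set $b^z_{yk}=0$ for the other contexts, and normalize so that $\max_kb^z_{yk}=1$. In a fully disclosed stratum, set every factor to 1. The formula then defines $q^z$ on all rows, with denominator at least $\rho/N$.

Let $\nu_z$ keep the disclosed links and draw the rows of $U_z$ independently from $q^z$. Its mean lies in $\mathcal P$, so $\nu_z(\Gamma)\ge e^{-J}$ by Lemma 3. On $\Gamma(z)$, the product of the factors $b^z$ over the hidden rows is constant, because the residual counts are fixed. Hence

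$$\mu_p(c\mid\Gamma(z))=\nu_z(c\mid\Gamma)\le e^J\nu_z(c).\tag{4}$$

**Step 2: Large classes of similar transcripts.** Let

$$\iota=\log\frac{\Pr(c\mid z)}{\mu_p(c\mid\Gamma(z))}.$$

We have $\mathbb E\iota\le\lambda$ and $\mathbb Ee^{-\iota}\le1$. Since $\max(-\iota,0)\le e^{-\iota}$, it follows that $\mathbb E\max(\iota,0)\le\lambda+1$. Thus the event $G=\{\iota\le2(\lambda+1)/\rho\}$ has probability at least $1-\rho/2$.

Label each transcript by its class in Lemma 1 and by $b^z$ rounded down to multiples of $N^{-3}$. There are at most

$$B=(2|\mathcal F|+1)^T(N^3+1)^{HK}$$

labels. Split $G$ by label. The pieces of probability below $\rho/(2B)$ have total probability at most $\rho/2$. It therefore suffices to fix a piece $E$ with $\Pr(E)\ge\rho/(2B)$ and find one plan that works for every transcript in $E$.

**Step 3: The mean hidden array factors.** Put

$$L=2(\lambda+1)/\rho+J+\log(2B/\rho),\qquad\Delta=\sqrt{2NL}.$$

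Lemma 3, equation (4) and the definition of $G$ give

$$\Pr(c\mid E)\le e^L\pi_p(c),\qquad\Pr(z,c\mid E)\le e^L\Pr(z)\,\nu_z(c).\tag{5}$$

We use the following transfer bound. Suppose $P'\le e^LP_0$ and $\mathbb E_0e^{\theta X}\le e^{\theta^2N/2}$ for all $\theta>0$. Jensen's inequality gives $\theta\,\mathbb E'X\le L+\theta^2N/2$, so $\mathbb E'X\le\Delta$.

For a fixed array $f$ with entries in $[-1,1]$, Hoeffding's lemma gives this moment bound for

$$\sum_{i,k}f(i,k)(c-p)(i,k)\qquad\text{and}\qquad\sum_{i\in U_z}\sum_kf(i,k)(c-q^z)(i,k)$$

under the respective reference laws in (5). For the second sum, condition on $z$ first.

Write $\bar c=\mathbb E[c\mid E]$ and $m=\mathbb E[c-z\mid E]$. Choosing $f$ to be the sign pattern of each mean difference yields

$$|\bar c-p|\le\Delta,\qquad\bigl|m-\mathbb E[\mathbf 1_{U_z}q^z\mid E]\bigr|\le\Delta.$$

Fix one transcript in $E$, with factors $b$ and array $q$. The factors of any other transcript in $E$ differ from $b$ by at most $N^{-3}$. For nonzero nonnegative vectors, $\bigl|x/|x|-x'/|x'|\bigr|\le2|x-x'|/|x|$. Each row of $q^z$ is therefore within $2N^{-3}/(\rho/N)\le2/N$ of the same row of $q$, and $|q^z-q|\le2\le\Delta$.

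Let $\xi_i=\Pr(i\in U_z\mid E)$ and $\tilde m(i,k)=\xi_iq(i,k)$. Using $m\le\bar c$, we obtain

$$|m-\tilde m|\le2\Delta,\qquad|(\tilde m-p)_+|\le3\Delta.\tag{6}$$

**Step 4: The factors can be made probabilities.** Call a cell $(y,k)$ *rare* if $n_{yk}<\rho N/(HK)$. The mass of $m$ on rare cells is at most $\rho N$. Let $\hat m$ be $\tilde m$ with the rare cells set to zero. Then $|m-\hat m|\le2\Delta+\rho N$.

In a stratum where $\hat m$ vanishes, take $s=0$. In every other stratum, rescale the factors to write

$$\hat m(i,k)=A_i\beta_{yk}\,p(i,k),\qquad A_i\ge0,\qquad\max_k\beta_{yk}=1,$$

with $\beta=0$ on rare cells. A context $k^\ast$ with $\beta_{yk^\ast}=1$ is not rare, so overlap gives $p(i,k^\ast)\ge\rho^2/(HK)$. Also,

$$(A_i-1)_+\,p(i,k^\ast)=(\tilde m-p)_+(i,k^\ast).$$

By (6), $\sum_i(A_i-1)_+\le3\Delta HK/\rho^2$. Set $\alpha_i=\min(A_i,1)$ and $s(i,k)=\alpha_i\beta_{yk}$. Then $|\hat m-sp|\le3\Delta HK/\rho^2$.

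The mean transcript $\bar z=\mathbb E[z\mid E]=\bar c-m$ therefore satisfies

$$|\bar z-(1-s)p|\le|\bar c-p|+|m-\hat m|+|\hat m-sp|\le\rho N+6\Delta HK/\rho^2.$$

We have $L=O\bigl(HK\rho^{-2}(\lambda+\log(2|\mathcal F|N))\bigr)$. For large $C_1$, the hypothesis gives $L\le\rho^6N/(72H^2K^2)$, so the last display is at most $2\rho N$. Every transcript in $E$ lies in the same class of Lemma 1, so $\|z-\bar z\|_{\mathcal F}\le2\rho$. Hence $\|z-(1-s)p\|_{\mathcal F}\le4\rho$.

**Row-query policies.** Extend the policy to all labelings by stopping when its answers contradict the quotas. Let $P_0$ be the joint law of $(z,c)$ when $c\sim\pi_p$. Under $P_0$, given $z$, the unqueried rows are independent with marginals $p$. The actual joint law is $P_0(\cdot\mid c\in\Gamma)\le e^JP_0$.

Step 3 therefore applies with reference law $P_0$ and with $q^z=p$. It gives $\tilde m(i,k)=\xi_ip(i,k)$. Take $\alpha=\xi$ and $\beta\equiv1$. Then $|\bar z-(1-s)p|\le3\Delta\le2\rho N$, and the conclusion follows as before. ∎

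## C Proofs of the cost theorems

Set $\rho=\delta/60$ and take $\mathcal F$ from Lemma 2. For large $C_0$, condition (2) implies the size hypotheses of Theorem 1 and Lemma 3. It also implies

$$(T+1)t\le\rho N,\qquad2|\mathcal F|e^{J-2N\rho^2}\le\rho/2,\tag{7}$$

since $(T+1)t=O(HK^2\rho^{-6}\log(2dN))$.

### C.1 Proof of Theorem 2

**From a mechanism to a plan.** Let $Q$ always return an $\epsilon$-certificate, with cost $w$ and leakage at most $\lambda$. Fix $p\in\mathcal P$ and put $p'=(1-\rho)p+\rho\bar p$, so that $|p-p'|\le2\rho N$.

Apply Theorem 1 to $p'$. Among the transcripts of positive probability that satisfy its conclusion, let $z$ be the smallest, and let $s$ be its plan. Then $(1-\rho)|z|\le w$, so $|z|\le w+\rho N$.

The array $z'=(1-s)p$ is feasible and satisfies $\|z-z'\|_{\mathcal F}\le6\rho$. The all-ones test gives $|z'|\le w+7\rho N$. By Lemmas 3 and 2, some candidate has

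$$\overline W_a(z')\le(\epsilon+2\rho)+48\rho+6\rho\le\epsilon+\delta.$$

Thus $V_p(\epsilon+\delta)\le w+\delta N$ for every $p$, which is the first inequality.

**From plans to a policy.** Fix $c\in\Gamma$ and run Algorithm 1. In each round, the plan is fixed before the sample is drawn, and the sampled values lie in $[0,1]$. All estimates in all rounds are therefore accurate to $\rho$, except with probability at most

$$2(T+1)|\mathcal F|e^{-2t\rho^2}\le\rho/2.$$

Suppose they are accurate. Each update is then a correction toward $c$ in the sense of Lemma 1, with $\mathcal Y=\mathcal P$. So step 4 is reached after at most $T$ updates, with

$$\|(1-s)(c-p)\|_{\mathcal F}\le3\rho.\tag{8}$$

Drawing a binomial number of rows uniformly without replacement is equivalent to including each row independently. Step 4 therefore discloses each still-hidden row $i$ independently with probability $1-s(i,k)$, where $k$ is its true context. Toss auxiliary coins with the same probabilities for the rows already sampled in step 3. Let $z^\sharp$ be the transcript of all rows selected by these real or auxiliary draws. The actual transcript consists of $z^\sharp$ and the step 3 samples.

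Given the history before step 4, $z^\sharp$ has independent rows and mean $(1-s)c$. By Hoeffding's inequality and (7), $\|z^\sharp-(1-s)c\|_{\mathcal F}\le\rho$ except with probability $\rho/2$. In that case $\|z^\sharp-(1-s)p\|_{\mathcal F}\le4\rho$. For the candidate that makes the plan valid,

$$\overline W_a(z^\sharp)\le(\epsilon+\rho)+32\rho+6\rho\le\epsilon+\delta,\qquad|z^\sharp|\le V_p(\epsilon)+5\rho N.$$

Additional links only shrink the fiber, so step 5 accepts.

Step 3 uses at most $\rho N$ links by (7). The exceptional events have total probability at most $\rho$, and no run discloses more than $N$ links. The expected cost is thus at most $V(\epsilon)+7\rho N$. Every run ends with a valid certificate, which proves the second inequality.

The final display of the theorem combines the two inequalities with the fact that policies are leak-free. ∎

### C.2 Proofs of the corollaries

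*Corollary 1.* Since $0\le D\le N$,

$$\int_0^1D(\epsilon)\,d\epsilon\le2\delta N+\int_0^1D(\epsilon+2\delta)\,d\epsilon\le4\delta N+\int_0^1\Lambda_\lambda(\epsilon)\,d\epsilon.$$

For the second claim, suppose the leakage were at most the stated bound. Then (2) would hold with $\lambda$ equal to that leakage, and the mechanism's cost would contradict Theorem 2. ∎

*Corollary 2.* For the lower bound, repeat the first half of C.1 with $p'=p$. That argument uses only the average size and the leakage under $\mu_p$.

For the upper bound, run steps 2, 4 and 5 at the given $p$. By Lemma 3, Hoeffding's inequality and (7), inequality (8) fails with $\mu_p$-probability at most $\rho/2$. The rest of the analysis is unchanged. ∎

### C.3 Proof of Theorem 3

A row-query policy is leak-free, and Theorem 1 assigns it a row plan. Step 4 makes no context queries when $\beta\equiv1$. Both halves of C.1 therefore apply with $V^{\rm row}$ and $D^{\rm row}$.

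Clearly $V\le V^{\rm row}$. For the other comparison, take a plan valid at $p$, and let $b_y$ be the least $\beta_{yk}$ among contexts with positive quota. The row plan $\alpha_ib_{y_i}$ discloses at least as much entrywise, so it is also valid. In stratum $y$, the original plan discloses

$$\begin{aligned}\sum_kn_{yk}(1-\beta_{yk})+\sum_{i\in I_y}\sum_kp(i,k)\beta_{yk}(1-\alpha_i)&\ge\gamma n_y(1-b_y)+b_y\sum_{i\in I_y}(1-\alpha_i)\\&\ge\gamma\sum_{i\in I_y}(1-\alpha_ib_y).\end{aligned}$$

Summing over strata gives $V^{\rm row}\le V/\gamma$. ∎

### C.4 Proof of Proposition 1

Take any plan that is $\epsilon$-valid at $p$ for candidate $a$. Rounding $\beta$ down to multiples of $\rho$ preserves validity and adds at most $\rho N$ to the disclosed mass. In the row version, keep $\beta\equiv1$. By (3), each challenger $j$ then has a potential $v_j\in\mathcal V$ with

$$\Psi_{(1-s)p}(\ell_a-\ell_j,v_j)\le\epsilon+\rho.$$

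Conversely, these inequalities imply $(\epsilon+\rho)$-validity. For fixed $a$, $\beta$ and $(v_j)_{j\ne a}$, both they and the disclosed mass are affine in $\alpha\in[0,1]^N$. Step 2 is therefore solved by at most $M(3/\rho)^{MHK}$ linear programs.

With $d=M$, counting multisets gives $|\mathcal G'|\le(K/\rho^2+2)^{2M}$, so $|\mathcal F|=(2/\delta)^{O(MHK)}$. There are at most $T+1$ rounds, and each projection is a convex quadratic program. Step 5 solves at most $M^2$ transportation problems. ∎

## D Proof of Proposition 2

**A release for (a) and (b).** Split the rows into equal halves $A$ and $B$, with $\gamma N$ ones in total. Rule $a$ loses 1 on each context-one row of $B$, and rule $b$ on each context-one row of $A$. Write $z(A,1)$ for the disclosed context-one mass in $A$, and similarly for the other combinations.

The largest context-one mass in $B$ over $\mathcal P(z)$ is $\min\{\gamma N-z(A,1),\,N/2-z(B,0)\}$. Since $r_a=(2R_a-\gamma)_+$, we have $\overline W_a(z)\le\epsilon$ exactly when

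$$z(A,1)\ge(\gamma-\epsilon)N/2\qquad\text{or}\qquad z(B,0)\ge(1-\gamma-\epsilon)N/2.\tag{9}$$

The condition for $b$ exchanges the halves.

**(a)** Take $\gamma=1/2$. One half contains at least $N/4$ ones, and disclosing $\lceil(1/4-\epsilon/2)N\rceil$ of them gives a certificate by (9).

Now consider a plan that is valid at $\bar p\equiv1/2$, and let $\alpha_A,\alpha_B$ be the means of $\alpha$ on the halves. Up to symmetry, (9) says $\alpha_A\beta_1\le2\epsilon$. The hidden mass is

$$\tfrac N4(\alpha_A+\alpha_B)(\beta_0+\beta_1)\le\tfrac N4(1+\alpha_A)(1+\beta_1)\le\tfrac N2(1+\alpha_A\beta_1)\le(\tfrac12+\epsilon)N.$$

Hence $V(\epsilon)\ge(1/2-\epsilon)N$.

**(b)** Making $\gamma N$ context queries finds all the ones, so $\Lambda_0(0)\le\gamma N$.

At $\bar p$, a row plan discloses total mass $z(A,1)/\gamma$ in $A$. For $\epsilon=\gamma/2$, either alternative in (9) therefore costs at least $N/4$. So $V^{\rm row}(\gamma/2)\ge N/4$. For large $N$, Theorem 3 with $\delta=\gamma/4$ gives $D^{\rm row}(\gamma/4)\ge N/4-\gamma N/4\ge3N/16$.

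**(c)** Use $M$ blocks of $b=N/M$ rows, with $N/2$ zeros in total. Rule $a$ loses 1 on each zero of block $a$.

Reading a block with at most $3b/4$ zeros certifies its rule. At least a third of the blocks qualify. Reading uniformly random blocks therefore costs at most $3b$ in expectation.

Against a deterministic row policy, answer zero until $(M-1)b/4$ queries have been made. Before that point, for any candidate $a$, some other block $j$ has fewer than $b/4$ queried rows. Fill block $a$ with zeros and the rest of block $j$ with ones. This commits at most $N/4+b\le N/2$ zeros and at most $b$ ones, so it extends to an alignment. In that alignment $r_a>3b/(4N)=\epsilon$. The policy thus needs at least $(M-1)b/4\ge3N/16$ queries.

**(d)** Write the contexts as $\pm1$, each with quota $N/2$. Mark half the rows, arrange them in $N/8$ groups of four, and give each marked row an unmarked partner. The eight patterns

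$$(\sigma,\sigma,-\sigma,*),\quad(\sigma,*,\sigma,-\sigma),\quad(\sigma,-\sigma,*,\sigma),\quad(*,\sigma,\sigma,\sigma),\qquad\sigma=\pm1,$$

partition $\{\pm1\}^4$. On each of them, $\varphi(x)=\operatorname{sign}(2x_1+x_2+x_3+x_4)$ equals $\sigma$.

A rule chooses one pattern per group and loses 1 on each marked row that contradicts it. Exactly one rule has zero risk in each alignment. Disclosing the $3N/8$ links of its patterns is a 0-certificate. It is leak-free, because every alignment consistent with these links produces the same transcript.

For the lower bound, draw the groups independently. In each group, $x_1$ is uniform and, independently, the set $\{j>1:x_j=x_1\}$ is uniform on $\varnothing,\{2\},\{3\},\{4\}$. Each partner receives the opposite context, so the quotas hold.

Either kind of query can be simulated by reading at most one marked bit. For a context query, choose uniformly among the pairs whose row of that context is undisclosed, and read that pair's bit.

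In every group where the bits read leave $\varphi$ undetermined, some completion contradicts the certified rule. These completions can be made simultaneously, with partners opposite. The minimum risk is always zero, so a $\delta$-certificate leaves at most $\delta N$ groups undetermined. At most $4\delta N$ further reads then determine $\varphi$ in all groups.

It remains to show that each group needs $13/4$ reads on average. Fix the other groups, the internal randomness, and the first answer in this group, which is independent of the agreement set. The set $\varnothing$ requires reading $x_2,x_3,x_4$, and the set $\{j\}$ requires reading $x_1,x_j$.

- If $x_1$ is among the first two reads, the four sets cost at least $2,3,4,4$ in some order.
- Otherwise they cost at least $3,3,3,4$.

Both totals are 13. Hence $D(\delta)+4\delta N\ge(13/4)(N/8)$. ∎
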